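# Vehicle Routing under Mean-Covariance Ambiguity: Logarithmic Approximations and Tight Bounds on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximability of the capacitated vehicle routing problem in which every route must respect the vehicle capacity with probability at least $1-\epsilon$ under all demand distributions with a given mean and covariance bound. We assume symmetric metric costs, an unlimited fleet, and that each customer can be served on its own. For nonnegatively correlated demands and every $\epsilon$, we give a randomized $O(\log n)$-approximation for $n$ customers that relaxes neither the capacity nor the risk tolerance. On tree metrics, our algorithm comes within a factor $O(\sqrt{\log m})$ of the best plan with $m$ vehicles, and we prove that this order is optimal unless P = NP. Correlation therefore rules out the constant factors that are available for deterministic or uncorrelated demands. If the correlations have arbitrary signs but stem from nonnegative demands, the optimal order on trees is $1/\epsilon+\sqrt{(\log m)/\epsilon}$ for $\epsilon\le 1/2$. Finally, under nonnegative correlations, the two-index formulation can have an integrality gap of $\Omega(n^{1/6})$ for every valid demand estimator, whereas the gap of the set partitioning formulation is $O(\log\log n)$.

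**Keywords:** vehicle routing, distributionally robust optimization, chance constraints, approximation algorithms.

## 1 Introduction

The capacitated vehicle routing problem (CVRP) asks for a cheapest collection of routes that start and end at a depot, visit all customers and do not overload any vehicle. If the demands are uncertain, it is natural to require that each route respects the capacity with high probability. The load of a route then depends on which demands move together, so a good plan has to diversify its routes while keeping them short.

Correlated demands have so far been approached through exact algorithms. Dinh et al. (2018) develop branch-and-cut-and-price schemes for jointly normal demands and for demands of which only the means and covariances are known. Ghosal and Wiesemann (2020) show that the worst-case value-at-risk is subadditive for a broad class of moment ambiguity sets. They deduce that the two-index formulation with rounded capacity inequalities remains exact, and Ghosal et al. (2024) extend this analysis to other decision criteria. In the experiments of Ghosal and Wiesemann (2020), the distributionally robust problem is often solved about as quickly as the deterministic one. At the same time, they prove that covariance information can produce feasible regions that no deterministic instance reproduces.

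These findings raise two questions. Does correlation make vehicle routing intrinsically harder? And are the capacity inequalities, which subadditivity renders valid, also strong?

Both problems are NP-hard, so we compare them by their approximability. The metric deterministic CVRP admits constant factor approximations (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1987), whose constants have been improved by Blauth et al. (2023), Friggstad et al. (2022) and Zhao and Xiao (2026). Guarantees for routing with stochastic demands concern models with recourse (Gupta et al., 2012; Gørtz et al., 2012). Guarantees for chance constrained bin packing assume independent or uncorrelated items (Kleinberg et al., 2000; Li and Yuan, 2013; Cohen et al., 2019). Klimm et al. (2022) obtain constant factors for filling a single knapsack under a convex quadratic constraint with nonnegative coefficients, a problem without travel costs. We are not aware of an earlier polylogarithmic guarantee for chance constrained routing with a general nonnegative covariance matrix.

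This paper answers both questions for mean-covariance ambiguity sets without binding support constraints. We assume symmetric metric costs, an unlimited fleet and feasible single-customer routes. Our contributions are as follows.

1. For nonnegative correlations, we give a randomized $O(\log n)$-approximation whose guarantee does not depend on $\epsilon$. On tree metrics, a deterministic version costs $O(\sqrt{\log m})$ times as much as the best plan with $m$ routes.

2. We prove that the order $\sqrt{\log m}$ is optimal unless P = NP. In particular, no constant factor is attainable. For correlations of arbitrary sign that stem from nonnegative demands, and for $\epsilon\le1/2$, we prove matching upper and lower bounds of order $1/\epsilon+\sqrt{(\log m)/\epsilon}$ on trees.

3. For nonnegative correlations, we show that no valid demand estimator prevents a polynomial integrality gap in the two-index formulation. In contrast, the set partitioning formulation has a gap of $O(\log\log n)$ in every metric.

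Section 2 introduces the model. Section 3 develops the algorithm, and Section 4 establishes the lower bounds. Section 5 compares the two formulations, and Section 6 concludes. The proofs are collected in the appendix.

**Notation.** The vector $\mathbf 1_S$ is the indicator vector of a set $S$, and $z(S)=\sum_{i\in S}z_i$ for any vector $\boldsymbol z$. We identify a route with its set of customers where no confusion can arise. Logarithms are to base 2 unless stated otherwise, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2 Vehicle Routing with Correlated Demands

Let $V=\{0,\dots,n\}$ consist of the depot $0$ and the customers $V_C=\{1,\dots,n\}$. The costs $c(i,j)\ge0$ are symmetric and satisfy the triangle inequality. They form a *tree metric* if they are the distances in a given edge-weighted tree, which may have additional nodes. We write $r_i=c(0,i)$.

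A route $R$ is an ordered list of distinct customers, and $c(R)$ is the cost of visiting them on a round trip from the depot. A *route set* partitions $V_C$ into any number of routes.

The demands $\tilde{\boldsymbol q}$ follow an unknown distribution from the ambiguity set
$$\mathcal P=\left\{\mathbb P:\ \mathbb E_{\mathbb P}[\tilde{\boldsymbol q}]=\boldsymbol\mu,\ \ \mathbb E_{\mathbb P}\big[(\tilde{\boldsymbol q}-\boldsymbol\mu)(\tilde{\boldsymbol q}-\boldsymbol\mu)^\top\big]\preceq\boldsymbol\Sigma\right\},\tag{1}$$
where $\boldsymbol\mu\ge\mathbf 0$ and $\boldsymbol\Sigma\succeq\mathbf 0$. Given a capacity $Q>0$ and a risk tolerance $\epsilon\in(0,1)$, a route $R$ is *feasible* if $\mathbb P[\tilde q(R)\le Q]\ge1-\epsilon$ for all $\mathbb P\in\mathcal P$. By El Ghaoui et al. (2003), this holds if and only if
$$f(R):=\mu(R)+\kappa\sqrt{\mathbf 1_R^\top\boldsymbol\Sigma\mathbf 1_R}\ \le\ Q,\qquad\text{where }\kappa^2=\frac{1-\epsilon}{\epsilon}.\tag{2}$$
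Jointly normal demands with $\epsilon<1/2$ lead to the same constraint with $\kappa=\Phi^{-1}(1-\epsilon)$. Our upper bounds use only the form of (2), so they cover that model as well.

Throughout, the data are rational and every single-customer route is feasible. We denote by $\mathrm{OPT}_m$ the least cost of a feasible route set with at most $m$ routes, and we set $\mathrm{OPT}=\mathrm{OPT}_n$. An algorithm that is compared with $\mathrm{OPT}_m$ may use more than $m$ routes. Some such freedom is needed, since deciding whether $m$ vehicles suffice is NP-complete even for deterministic demands.

We consider two classes of instances.

**(N) Nonnegative correlations.** All entries of $\boldsymbol\Sigma$ are nonnegative.

**(D) Nonnegative demands.** There is a nonnegative random vector with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$.

To treat both at once, let $\beta$ be the smallest number with
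$$\beta\ge1\qquad\text{and}\qquad\kappa^2\Sigma_{ij}+\beta\mu_i\mu_j\ge0\quad\forall i,j\in V_C.$$
We assume that such a number exists. Under (N) we have $\beta=1$. Under (D) we have $\Sigma_{ij}+\mu_i\mu_j\ge0$, and hence $\beta\le\max\{1,\kappa^2\}\le1/\epsilon$.

If $\boldsymbol\Sigma$ is diagonal, then (2) is essentially additive. Give customer $i$ the weight $\mu_i/Q+\kappa^2\Sigma_{ii}/Q^2$. Every feasible route weighs at most $1$, and every route of weight at most $1/4$ is feasible. The classical heuristic that cuts a traveling salesman tour into segments therefore achieves a constant factor. With correlation, this heuristic breaks down.

**Example 1.** *Fix an integer $s\ge5$. A hub lies at distance $s$ from the depot, and $s^2$ sites are joined to the hub by edges of length $1$. Each site hosts $s$ customers, so that $n=s^3$. Let $Q=3$, $\mu_i=1/n$ and $\kappa^2\boldsymbol\Sigma=\mathbf J/(2s^2)+\mathbf I/n$, where $J_{ij}=1$ if $i$ and $j$ share a site and $J_{ij}=0$ otherwise. If a route $R$ contains $n_k$ customers of site $k$, then*
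$$\sum_k n_k^2\le2s^2\ \Longrightarrow\ R\text{ is feasible}\ \Longrightarrow\ \sum_k n_k^2\le18s^2.\tag{3}$$
*A shortest tour visits the sites one at a time, and a feasible segment of it meets at most $20$ sites. Cutting this tour thus costs $\Omega(s^3)$. Routes that serve about $\sqrt s$ customers at each of $s$ sites cost only $O(s^{5/2})$ in total.*

**Remark 1** (Support Constraints)**.** *The covariance ambiguity set of Ghosal and Wiesemann (2020) also specifies a rectangular support. Let this support be $[0,Q]^n$, and suppose that (N) holds, $\boldsymbol\Sigma\succ\mathbf 0$ and $\sqrt{\Sigma_{ii}}\le\kappa\mu_i$ for all $i$. By their Theorem 7, the worst-case value-at-risk of $\tilde q(R)$ is the maximum of $\mu(R)+q(R)$ subject to $\boldsymbol q^\top\boldsymbol\Sigma^{-1}\boldsymbol q\le\kappa^2$, the upper bounds $q_i\le\min\{\kappa^2\mu_i,Q-\mu_i\}$ and certain nonpositive lower bounds. The maximizer over the ellipsoid is a positive multiple of $\boldsymbol\Sigma\mathbf 1_R$ and satisfies $0\le q_i\le\kappa\sqrt{\Sigma_{ii}}$. It meets all bounds, so feasibility is again described by (2).*

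*The instances of Example 1 and of Theorem 2(i) below satisfy these conditions once $\epsilon\le1/n$. A small $\epsilon$ is necessary for our lower bounds to carry over: with a nonnegative support, Markov's inequality places the worst-case value-at-risk between $\mu(R)$ and $\mu(R)/\epsilon$.*

## 3 An Approximation Algorithm

Our first main result is the following.

**Theorem 1.** *(i) On tree metrics, a deterministic polynomial-time algorithm finds a feasible route set whose cost is at most*
$$5\left(1+\beta+3\sqrt{\beta(2+\log m)}\right)\cdot\mathrm{OPT}_m\qquad\text{for all }m\ge1.$$
*(ii) On general metrics, a randomized polynomial-time algorithm finds a feasible route set of expected cost $O(\beta+\sqrt\beta\log n)\cdot\mathrm{OPT}$.*

Under (N), the two factors are $O(\sqrt{\log m})$ for $m\ge2$ and $O(\log n)$, regardless of $\epsilon$ and of the rank of $\boldsymbol\Sigma$. The algorithm replaces the chance constraints by a penalty (Section 3.1) and solves the penalized problem approximately on a tree (Section 3.2).

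### 3.1 From Chance Constraints to Penalties

Define the matrices
$$\mathbf M=\frac2{Q^2}\left(\kappa^2\boldsymbol\Sigma+\beta\boldsymbol\mu\boldsymbol\mu^\top\right)\qquad\text{and}\qquad W_{ij}=\min\{r_i,r_j\}\,M_{ij},$$
and let $w(S)=\mathbf 1_S^\top\mathbf W\mathbf 1_S$. The *penalized cost* of a route $R$, feasible or not, is $c(R)+w(R)$.

**Proposition 1.** *The matrix $\mathbf W$ is positive semidefinite and entrywise nonnegative. Moreover:*

*(i) Every feasible route satisfies $w(R)\le\beta\,c(R)$.*

*(ii) Every route $R$ can be split in polynomial time into feasible routes of total cost at most $5\,[c(R)+w(R)]$.*

It therefore suffices to find a route set of small penalized cost. The splitting in (ii) adapts the tour partitioning of Haimovich and Rinnooy Kan (1985) and Altinkemer and Gavish (1987). We apply it only to routes that have already been diversified.

### 3.2 Nested Fleets on a Tree

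Let $\mathcal T$ be a tree that contains $V$ and whose distances $c_{\mathcal T}$ are at least $c$. We root $\mathcal T$ at the depot, make each customer a leaf by adding an edge of length zero, and delete all nodes with no customer below them.

For a node $u$ other than the root, let $a_u$ be the length of its parent edge and $S_u$ the set of customers in its subtree. Let $b_u$ be the sum of $W_{ij}$ over all ordered pairs $i\ne j$ with lowest common ancestor $u$. We decide how many vehicles $m_u$ enter each subtree by solving
$$\begin{array}{lll}\text{minimize}&\displaystyle\sum_{u\ne0}\left(2a_um_u+\frac{b_u}{m_u}\right)\\[2mm]\text{subject to}&m_u\le m_v&\text{if }v\ne0\text{ is the parent of }u\\&m_u=1&\text{if }u\text{ is a leaf}\\&m_u\in\{1,2,4,\dots\}&\forall u\ne0.\end{array}\tag{4}$$
Additional vehicles increase the travel cost, but they separate correlated customers. Problem (4) has the form of the nested power-of-two lot sizing models of Maxwell and Muckstadt (1985).

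**Proposition 2.** *Every feasible solution of (4) yields a route set whose penalized cost is at most its objective value plus $\operatorname{tr}\mathbf W$. This route set can be computed deterministically in time polynomial in the input size and $\max_u m_u$.*

The construction passes random parts of the fleet down the tree, in the spirit of the rounding of Garg et al. (2000). It ignores any careful matching of customers to vehicles that an optimal plan may use. The next result bounds the resulting loss.

A *fractional route set* assigns weights $y_R\ge0$ to routes, feasible or not, such that $\sum_{R\ni i}y_R=1$ for all customers $i$.

**Proposition 3.** *Let $\boldsymbol y$ be a fractional route set with $\sum_Ry_R\le m$, and let $\theta>0$. Then (4) has a feasible solution with $\max_u m_u\le\max\{1,2\theta m\}$ and objective value at most*
$$2\sum_{u\ne0}a_u\ +\ 2\theta\sum_Ry_R\,c_{\mathcal T}(R)\ +\ \frac{2+\log m}{\theta}\sum_Ry_R\,w(R).$$
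*Moreover, $2\sum_{u\neq0}a_u\le\sum_Ry_R\,c_{\mathcal T}(R)$.*

The penalty of $\boldsymbol y$ is paid once for each halving of the fleet between the depot and the customers. Enlarging the fleet by a factor $\theta$ divides this payment by $\theta$. Balancing it against the travel cost produces the square root in Theorem 1.

## 4 Matching Lower Bounds

Unless P = NP, the loss in Proposition 3 cannot be avoided by any efficient algorithm.

**Theorem 2.** *There is a universal constant $\gamma>0$ with the following property. Fix an integer $m\ge6$ and a rational $\epsilon\in(0,1/2]$. Given an instance on a tree metric and a number $B>0$ with $\mathrm{OPT}_m\le B$, it is NP-hard to find a feasible route set, with any number of routes, of cost less than*

*(i) $\gamma\sqrt{\log m}\cdot B$, even if the instance satisfies (N);*

*(ii) $\gamma\left(1/\epsilon+\sqrt{(\log m)/\epsilon}\right)\cdot B$, even if the instance satisfies (D).*

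Since $\beta=1$ under (N) and $\beta\le1/\epsilon$ under (D), Theorems 1 and 2 agree up to universal constants.

**Corollary 1.** *Assume that P ≠ NP, and let $m\ge6$ and $\epsilon\le1/2$. On tree metrics, the best factor relative to $\mathrm{OPT}_m$ that is attainable in polynomial time is $\Theta(\sqrt{\log m})$ under (N) and $\Theta(1/\epsilon+\sqrt{(\log m)/\epsilon})$ under (D). In neither class can $\mathrm{OPT}$ be approximated within a constant factor, even for fixed $\epsilon$.*

The reduction draws the demands from a branching process on the tree, whose offspring distribution encodes a graph. If the graph is 3-colorable, then the customers can be partitioned into short routes with deterministic loads. If the graph is far from 3-colorable, then every short route that serves many customers collects variance across the levels of the tree. These variances are martingale increments and cannot cancel.

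Recursive constructions with geometrically decreasing edge lengths were used for the group Steiner problem by Halperin and Krauthgamer (2003), and branching processes by Halperin et al. (2007). The use of color permutations to turn one solution into a partition appears in Feige et al. (2002). The new ingredient is a variance inequality (Lemma 1 in the appendix) that telescopes over the levels.

Letting the depth of the tree grow gives a bound in terms of $n$.

**Corollary 2.** *For any fixed rational $\epsilon\le 1/2$ and any $\zeta>0$, there is no polynomial-time $(\log n)^{1/2-\zeta}$-approximation for instances on tree metrics that satisfy (N), unless all problems in NP can be solved in quasi-polynomial time.*

## 5 The Strength of the Two Standard Formulations

### 5.1 The Two-Index Formulation

For a demand estimator $d:2^{V_C}\to\mathbb R_+$, the linear relaxation of the two-index formulation is
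$$\begin{array}{lll}\text{minimize}&\sum_{i\ne j}c(i,j)\,x_{ij}\\\text{subject to}&\sum_{j\neq i}x_{ij}=\sum_{j\neq i}x_{ji}=1&\forall i\in V_C\\&\sum_{i\in V\setminus S}\sum_{j\in S}x_{ij}\ge d(S)&\forall S\subseteq V_C,\ S\ne\emptyset\\&\boldsymbol x\ge\mathbf 0.\end{array}\tag{5}$$
Let $d^\star(S)$ be the least number of feasible routes into which $S$ can be partitioned. If the capacity inequalities in (5) hold for all feasible route sets, then $d\le d^\star$, since the customers outside $S$ can be served individually. The estimator $\max\{1,\lceil f(S)/Q\rceil\}$ of Ghosal and Wiesemann (2020) is at most $d^\star$ because $f$ is subadditive.

**Theorem 3.** *For the instance of Example 1 and every estimator $d\le d^\star$, $\mathrm{OPT}$ exceeds the optimal value of (5) by a factor of at least $n^{1/6}/5$. If exactly $s$ vehicles must leave the depot in both problems, then the instance remains feasible and the factor is at least $n^{1/3}/36$.*

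Even an exact solution of the robust bin packing problem for every cut would thus leave a polynomial gap. The inequalities count the vehicles needed by a site and by a region separately. They do not record that a region can be served by few vehicles only if each of its sites is visited by many.

### 5.2 The Set Partitioning Formulation

Let $\mathrm{SP}$ be the least cost $\sum_Ry_Rc(R)$ of a fractional route set that uses only feasible routes.

**Theorem 4.** *On general metrics, $\mathrm{OPT}\le O(\beta\log\log n)\cdot\mathrm{SP}$ for all $n\ge4$.*

Under (N), this improves the $O(\log n)$ bound that holds for arbitrary set covering problems to $O(\log\log n)$. As in Friggstad et al. (2022), we sample routes from the relaxation and serve the uncovered customers separately. For the second step we apply Proposition 3 with a small $\theta$ to a tree that has both low weight and low stretch.

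The strength of $\mathrm{SP}$ has a computational price. The lower bounds in the proof of Theorem 2 hold route by route, so they apply to the computation of $\mathrm{SP}$ as well.

## 6 Conclusions

Subadditivity lets the distributionally robust CVRP inherit the formulations of the deterministic problem. Under mean-covariance ambiguity, it does not inherit the constant approximation factors. On trees, nonnegative correlations cost a factor of order $\sqrt{\log m}$, and a dynamic program attains this order. The two-index relaxation can be polynomially weak, while the set partitioning relaxation remains within $O(\log\log n)$ of the optimum. These are worst-case statements, and they are compatible with the good performance of branch-and-cut on benchmark instances.

Our bounds are tight only on trees. For general metrics under (N), we have not closed the gap between $(\log n)^{1/2-\zeta}$ and $O(\log n)$. We also do not know whether the factor $\log\log n$ in Theorem 4 is necessary, and our guarantees do not cover ambiguity sets with binding support constraints.

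## Appendix: Proofs

**Proof of Proposition 1.** The matrix $\mathbf M$ is positive semidefinite, and it is entrywise nonnegative by the choice of $\beta$. Both properties carry over to
$$\mathbf W=\int_0^\infty\mathbf D_t\mathbf M\mathbf D_t\,\mathrm dt,$$
where $\mathbf D_t$ is diagonal with entries $\mathbb I_{[r_i>t]}$. In particular, $w$ is monotone, and $w(S\cup S')\ge w(S)+w(S')$ for disjoint sets $S$ and $S'$.

Let $\ell(S)=\mathbf 1_S^\top\mathbf M\mathbf 1_S$. Applying $a^2+b^2\le(a+b)^2\le2(a^2+b^2)$ to the two nonnegative terms of $f$ gives
$$f(S)^2\le Q^2\ell(S)\le2\beta f(S)^2.$$
Thus $\ell(R)\le1$ implies feasibility, and feasibility implies $\ell(R)\le2\beta$. Since $r_i\le c(R)/2$ for all $i\in R$, statement (i) follows.

For (ii), scan $R$ in order and close the current block as soon as its $\ell$-value exceeds $1$. This gives consecutive blocks $B_1,\dots,B_t$ and a possibly empty remainder. The remainder is feasible and costs at most $c(R)$. We serve $B_k$ by at most two routes, one for its last customer and one for the others. Both are feasible.

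Let $L_k$ be the length of the path through $B_k$, and let $\rho_k=\min_{i\in B_k}r_i$. By the triangle inequality, a round trip through $B_k$ costs at most $2L_k+2\rho_k$, and so does each of the two routes. Moreover, $\rho_k\le\rho_k\ell(B_k)\le w(B_k)$. The total cost is therefore at most
$$c(R)+4\sum_kL_k+4\sum_kw(B_k)\le5c(R)+4w(R).\qquad\square$$

**Proof of Proposition 2.** Give every child $u$ of the root its own list $K_u$ of $m_u$ vehicles. For any other node $u$ with parent $v$, divide $K_v$ into $m_v/m_u$ consecutive blocks of size $m_u$, and let $K_u$ be one of them. All blocks are chosen uniformly and independently. Each customer is served by the single vehicle of its leaf, and each vehicle visits its customers in depth-first order.

The parent edge of $u$ is used only by vehicles in $K_u$, at most twice each. Since $c\le c_{\mathcal T}$, the travel cost is at most $\sum_u2a_um_u$ for every outcome.

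Given $K_u$, the vehicle of any customer in $S_u$ is uniform on $K_u$. The vehicles of two customers below different children of $u$ are conditionally independent. Hence two customers with lowest common ancestor $u$ share a vehicle with probability $1/m_u$ if $u\ne0$, and never if $u=0$. The expected total penalty is thus $\operatorname{tr}\mathbf W+\sum_ub_u/m_u$.

To derandomize, fix the lists from the top down, each time choosing a block that does not increase the conditional expectation of the penalty. This expectation is computable in polynomial time. Indeed, consider two customers with lowest common ancestor $u\ne0$. If $K_u$ is not yet fixed, they share a vehicle with probability $1/m_u$. Otherwise they do so with probability $|K_v\cap K_{v'}|/(m_vm_{v'})$, where $v$ and $v'$ are the lowest fixed nodes on their paths to the root. □

**Proof of Proposition 3.** Let $\nu_u$ be the total weight of the routes that meet $S_u$. Then $1\le\nu_u\le m$, and $\nu_u$ does not increase from a parent to a child. A route that meets $S_u$ traverses the parent edge of $u$ at least twice, so
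$$2\sum_ua_u\le2\sum_ua_u\nu_u\le\sum_Ry_R\,c_{\mathcal T}(R).\tag{6}$$

For each inner node $u\ne0$, let $m_u$ be the least power of two that is at least $\max\{1,\theta\nu_u\}$. Set $m_u=1$ at the leaves. This solution is feasible and satisfies $m_u\le\max\{1,2\theta\nu_u\}$. Together with (6), this bounds $\sum_u2a_um_u$ by the first two terms in the statement.

Since $\nu_u\in[1,m]$, the numbers $m_u$ take at most $2+\log m$ values on the inner nodes. Fix one such value $k$. Let $A$ be the set of inner nodes with $m_u=k$ that have no proper ancestor with this value. The sets $S_u$, $u\in A$, are disjoint. Each pair of customers has a unique lowest common ancestor and $\mathbf W$ is nonnegative, so
$$\sum_{u:\,m_u=k}b_u\le\sum_{u\in A}w(S_u).$$

We have $\mathbf 1_{S_u}=\sum_Ry_R\mathbf 1_{R\cap S_u}$, where the nonzero terms have total weight $\nu_u$. Since $\mathbf W\succeq\mathbf 0$, Jensen's inequality gives $w(S_u)\le\nu_u\sum_Ry_R\,w(R\cap S_u)$. As $\nu_u/k\le1/\theta$ for $u\in A$, we obtain
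$$\sum_{u:\,m_u=k}\frac{b_u}{k}\le\frac1\theta\sum_Ry_R\sum_{u\in A}w(R\cap S_u)\le\frac1\theta\sum_Ry_R\,w(R).$$
Summing over the values $k$ completes the proof, since $b_u=0$ at the leaves. □

**Proof of Theorem 1.** If $\beta>n$, we serve every customer individually. This costs $\sum_i2r_i\le n\cdot\mathrm{OPT}\le\beta\cdot\mathrm{OPT}$. We may thus assume that $\beta\le n$, and also that $m\le n$.

Given a tree $\mathcal T$, we solve (4) under the additional restriction $m_u\le4n^2$. This is done by dynamic programming from the leaves upwards, with $O(\log n)$ states per node. We then apply Proposition 2 and split the resulting routes by Proposition 1(ii).

For the analysis, let $\boldsymbol y$ be the indicator vector of a feasible route set with at most $m$ routes and cost $C$. Proposition 1(i) gives $\operatorname{tr}\mathbf W\le\sum_Ry_Rw(R)\le\beta C$. Put $L=2+\log m$ and $C_{\mathcal T}=\sum_Ry_Rc_{\mathcal T}(R)$. For $\theta\le2n$, the solution in Proposition 3 satisfies $m_u\le4n^2$. The output of the algorithm therefore costs at most
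$$5\left[(1+2\theta)\,C_{\mathcal T}+\frac{L\beta}\theta\,C+\beta C\right].\tag{7}$$

For (i), we use the given tree, so that $C_{\mathcal T}=C$. The choice $\theta=\sqrt{\beta L}\le2n$ gives the claim.

For (ii), we use the theorem of Fakcharoenphol et al. (2004): one can sample in polynomial time a tree with $c_{\mathcal T}\ge c$ and $\mathbb E[c_{\mathcal T}(i,j)]\le O(\log n)\,c(i,j)$ for all $i,j\in V$. Nodes at distance zero are merged beforehand. Then $\mathbb E[C_{\mathcal T}]\le O(\log n)\,C$, and (7) with $m=n$ and $\theta=\sqrt\beta$ gives the claim. □

The proof of Theorem 2 uses the following result of Petrank (1994). There is a constant $\eta\in(0,1)$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least an $\eta$-fraction of the edges monochromatic. We call graphs of the second kind *far from 3-colorable*.

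Fix a graph $G$ with $g$ edges and no isolated vertices, and let $p=1/g$. A *label* is a pair $(e,\omega)$, where $e$ is an edge and $\omega$ assigns two different colors to its endpoints. The set $I$ of labels has $6g$ elements. We draw a random set $H\subseteq I$ by one of two tests, each chosen with probability $1/2$.

- *Edge test.* Choose an edge $e$ uniformly, and let $H$ consist of its six labels.
- *Vertex test.* Choose, each uniformly, an edge $e$, an endpoint $v$ of $e$, an edge $e'$ incident to $v$ (possibly $e$ itself) and a color $k$. Let
$$H=\{(e,\omega):\omega(v)=k\}\cup\{(e',\omega):\omega(v)\ne k\}.$$

In the vertex test, $e'$ is also uniformly distributed and the union is disjoint. Under either test, each label therefore lies in $H$ with probability $p$.

**Lemma 1** (Variance Inequality)**.** *If $G$ is far from 3-colorable and $\delta=\eta/150$, then every $\boldsymbol z\in\mathbb R_+^I$ satisfies*
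$$p\sum_{j\in I}z_j^2\ \le\ (1-\delta)\Big(p\sum_{j\in I}z_j\Big)^2+3\operatorname{Var}[z(H)].$$

**Proof of Lemma 1.** By homogeneity, we may assume that $p\sum_jz_j=1$. Then $z(H)$ has mean $1$ under both tests. With $\Delta=\operatorname{Var}[z(H)]$, the expectation of $(z(H)-1)^2$ is at most $2\Delta$ under either test.

Let $Z_e=\sum_\omega z_{e,\omega}$, and for a uniformly random edge $e$ define
$$\Gamma=\mathbb E\Big[Z_e^2-\sum_\omega z_{e,\omega}^2\Big]\ge0.$$
We have
$$p\sum_jz_j^2=1+\mathbb E[(Z_e-1)^2]-\Gamma\le1+2\Delta-\Gamma.$$
It thus suffices to show that $\Delta+\Gamma\ge\delta$.

For each edge $e$, let $\omega_e$ maximize $z_{e,\omega}$, and let $\bar z_e$ be the maximum. Let $\hat{\boldsymbol z}$ be the indicator vector of the labels $(e,\omega_e)$. Then
$$D_e:=\sum_\omega|z_{e,\omega}-\hat z_{e,\omega}|\le|Z_e-1|+2(Z_e-\bar z_e),$$
and
$$(Z_e-\bar z_e)^2\le Z_e(Z_e-\bar z_e)\le Z_e^2-\sum_\omega z_{e,\omega}^2.$$
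Hence $\mathbb E[D_e^2]\le4\Delta+8\Gamma\le8(\Delta+\Gamma)$.

In the vertex test, $|\hat z(H)-z(H)|\le D_e+D_{e'}$. Under this test, Minkowski's inequality therefore gives
$$\mathbb E[(\hat z(H)-1)^2]\le\left(\sqrt{2\Delta}+2\sqrt{8(\Delta+\Gamma)}\right)^2\le50(\Delta+\Gamma).\tag{8}$$
If $\omega_e(v)=\omega_{e'}(v)$, then $\hat z(H)=1$. Otherwise $\hat z(H)$ takes the values $0$, $1$ and $2$ for one color $k$ each. The left-hand side of (8) thus equals $2\rho/3$, where $\rho$ is the probability that $\omega_e(v)\ne\omega_{e'}(v)$.

Now color each vertex $v$ with $\omega_{e'}(v)$ for a uniformly random incident edge $e'$. An edge $e$ can be monochromatic only if one of its endpoints $v$ receives a color other than $\omega_e(v)$. The expected fraction of monochromatic edges is hence at most $2\rho$, which implies $\rho\ge\eta/2$. By (8), we conclude that $\Delta+\Gamma\ge\eta/150$. □

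**Proof of Theorem 2.** Let $h=\lfloor\log_6m\rfloor\ge1$ and $B=4h\cdot6^h$. Replacing $G$ by disjoint copies of itself if necessary, we may assume that $p\le\epsilon$.

*The tree.* The nodes are the depot and all words over $I$ of length at most $h$. The empty word is joined to the depot by an edge of length $h$. A word of length $l\ge1$ is joined to its prefix of length $l-1$ by an edge of length $p^l$. The customers are the $n=(6g)^h$ words of length $h$.

*The demands.* Declare the empty word active. Each active word $u$ of length less than $h$ draws an independent copy $H_u$ of $H$ and activates its children $uj$ with $j\in H_u$. Let $\xi_i\in\{0,1\}$ indicate whether customer $i$ is active.

A word of length $l$ is active with probability $p^l$. If the longest common prefix of two customers $i\ne i'$ has length $l$ and is followed by the letters $j$ and $j'$, then
$$\mathbb E[\xi_i\xi_{i'}]=p^{2h-l-2}\,\mathbb P[j,j'\in H].$$
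The second moments of $\boldsymbol\xi$ can thus be computed in time polynomial in $n$. We set $\mu_i=p^h$ for all customers, and we define:

- for (i), $Q=3$ and $\kappa^2\boldsymbol\Sigma=\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top]+p^h\mathbf I$;
- for (ii), $Q=1$ and $\boldsymbol\Sigma=\operatorname{Cov}[\boldsymbol\xi]$.

These instances satisfy (N) and (D), respectively. For a route $R$, let $z=\mathbb E[\xi(R)]=p^h|R|$ and $\sigma^2=\operatorname{Var}[\xi(R)]$. Then
$$f(R)=z+\sqrt{\sigma^2+z^2+z}\ \text{ in (i)},\qquad f(R)=z+\kappa\sigma\ \text{ in (ii)}.\tag{9}$$
A single customer has $z=p^h\le\epsilon$ and $\sigma^2=z(1-z)$, so its route is feasible in both instances.

*The 3-colorable case.* Fix a proper coloring $\chi$. For each of the six permutations $\pi$ of the colors, let $I_\pi$ be the set of the $g$ labels that agree with $\pi\circ\chi$. These six sets partition $I$. Every realization of $H$ meets each of them in exactly one label.

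Use one route for each product $I_{\pi_1}\times\dots\times I_{\pi_h}$. These $6^h\le m$ routes partition the customers. Each of them contains exactly one active customer in every realization. Hence $z=1$ and $\sigma=0$, and the route is feasible by (9). It passes through $g^l$ words of length $l$, so in depth-first order it costs $2h+2\sum_{l=1}^hg^lp^l=4h$. Thus $\mathrm{OPT}_m\le B$.

*The case far from 3-colorable.* Fix a feasible route $R$. For a word $u$ of length $l$, let $z_u$ be $p^{h-l}$ times the number of customers of $R$ with prefix $u$. Then $z_u=p\sum_jz_{uj}$ for $l<h$, and $z=p^l\sum_{|u|=l}z_u$ for every $l$.

The sums $Y_l$ of $z_u$ over the active words of length $l$ form a martingale with $Y_0=z$ and $Y_h=\xi(R)$. The sets $H_u$ are independent, and martingale increments are orthogonal. Therefore
$$\sigma^2=\sum_{l=0}^{h-1}\Delta_l,\qquad\text{where}\quad\Delta_l=p^l\sum_{|u|=l}\operatorname{Var}\Big[\sum_{j\in H}z_{uj}\Big].$$

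Let $N_l=p^l\sum_{|u|=l}z_u^2$, so that $N_0=z^2$ and $N_h=z$. We apply Lemma 1 to $(z_{uj})_{j\in I}$, multiply by $p^l$ and sum over all words $u$ of length $l$. This gives
$$N_{l+1}\le(1-\delta)N_l+3\Delta_l.$$
Summing over $l=0,\dots,h-1$ and rearranging, we obtain
$$\delta\sum_{l=1}^hN_l\le3\sigma^2+(1-\delta)(z^2-z).$$
By (9), feasibility implies $\sigma^2+z^2\le9$ in (i), and it implies $z\le1$ and $\sigma^2\le1/\kappa^2$ in (ii). Hence
$$\sum_{l=1}^hN_l\le\Lambda,\qquad\text{where }\Lambda=\frac{27}\delta\text{ in (i)}\quad\text{and}\quad\Lambda=\frac3{\delta\kappa^2}\text{ in (ii)}.\tag{10}$$

Let $t_l$ be $p^l$ times the number of words of length $l$ with $z_u>0$, and let $t=\sum_{l=1}^ht_l$. The Cauchy–Schwarz inequality gives $z\le\sqrt{t_lN_l}$ for each $l$. A second application, together with (10), gives $hz\le\sqrt{t\Lambda}$. Consequently,
$$c(R)\ge2h+2t\ge4\sqrt{ht}\ge4hz\sqrt{h/\Lambda}.$$
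Since $z=N_h\le\Lambda$, we also have $c(R)\ge2h\ge2hz/\Lambda$. The values $z$ of the routes in a route set sum to $p^hn=6^h$, and so
$$\mathrm{OPT}\ge B\cdot\max\left\{\sqrt{h/\Lambda},\ \frac1{2\Lambda}\right\}.\tag{11}$$

We have $h\ge\frac12\log_6m$ and $\kappa^2\ge1/(2\epsilon)$. For a suitable universal $\gamma>0$, the factor in (11) is thus at least $\gamma\sqrt{\log m}$ in (i) and at least $\gamma(1/\epsilon+\sqrt{(\log m)/\epsilon})$ in (ii). For fixed $m$ and $\epsilon$, the reduction takes polynomial time. An algorithm for either task would therefore distinguish the two kinds of graphs. □

**Proof of Corollary 1.** The first statement combines Theorems 1(i) and 2. For the second, note that $\mathrm{OPT}\le\mathrm{OPT}_m$. A constant factor approximation would thus contradict Theorem 2 for sufficiently large $m$. □

**Proof of Corollary 2.** Use the reduction for Theorem 2(i) with $h=\lceil(\log g)^k\rceil$ for a constant $k$. Its running time is quasi-polynomial in $g$. Since $\log n=h\log(6g)$, we have $h=\Omega((\log n)^{k/(k+1)})$. For large $k$ and $g$, the factor in (11) exceeds $(\log n)^{1/2-\zeta}$. □

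**Proof of Theorem 3.** Order the $s^2$ sites uniformly at random, and divide the order into $s$ routes that serve $s$ entire sites each. Let $\boldsymbol x$ be the expected arc incidence vector of this route set. It satisfies the degree constraints, sends $s$ vehicles out of the depot and costs $4s^2$.

We verify the capacity inequalities for a set $S$ that meets $t$ sites. By (3), any two sites fit on one route, and so does any set with at most one customer per site. Hence $d^\star(S)\le\min\{\lceil t/2\rceil,s\}$.

Each maximal run of consecutive sites on a route that all meet $S$ contributes an arc entering $S$. There are $s^2-s$ pairs of consecutive positions, so the expected number of runs is
$$\varphi(t)=t-(s^2-s)\,\frac{t(t-1)}{s^2(s^2-1)}.$$
If $t\le2s$, then $t/(s^2-1)\le1/2$ because $s\ge5$. Thus $\varphi(t)\ge(t+1)/2\ge\lceil t/2\rceil$. The function $\varphi$ is concave with $\varphi(2s)\ge s$ and $\varphi(s^2)=s$, so $\varphi(t)\ge s$ for $2s\le t\le s^2$. Hence $\boldsymbol x$ is feasible in (5).

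A feasible route $R$ that meets $t$ sites satisfies $|R|\le s\sqrt{18t}$, by (3) and the Cauchy–Schwarz inequality. Therefore
$$c(R)\ge2s+2t\ge4\sqrt{st}\ge\frac{4|R|}{\sqrt{18s}}.$$
It follows that $\mathrm{OPT}\ge4s^{5/2}/\sqrt{18}$. The gap is at least $\sqrt{s/18}\ge n^{1/6}/5$.

With exactly $s$ vehicles, a feasible route set is obtained by giving each vehicle one customer of every site. If the routes of any feasible route set meet $t_1,\dots,t_s$ sites, then
$$s^3\le\sum_ks\sqrt{18t_k}\le s\sqrt{18s\textstyle\sum_kt_k}.$$
The cost is thus at least $2\sum_kt_k\ge s^3/9$, and the gap is at least $s/36$. □

**Proof of Theorem 4.** We use two published results on connected weighted graphs with $N$ nodes.

- There is a spanning subgraph whose weight is $O(1)$ times that of a minimum spanning tree and that preserves all distances up to a factor $O(\log N)$ (Chechik and Wulff-Nilsen, 2018).
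- There is a distribution over spanning trees under which every distance grows by an expected factor $O(\log^2N\log\log N)$ (Elkin et al., 2008).

Merge nodes at distance zero, and let $\mathrm{MST}$ be the weight of a minimum spanning tree of $V$. Applying the second result to the subgraph from the first gives a random tree $\mathcal T$ on $V$. Its weight is always $O(\mathrm{MST})$, and
$$c(i,j)\le c_{\mathcal T}(i,j),\qquad\mathbb E[c_{\mathcal T}(i,j)]\le\alpha\,c(i,j),\qquad\text{where }1\le\alpha=O(\log^4n).$$

Let $\boldsymbol y$ attain $\mathrm{SP}$. Then $\sum_Ry_R\le n$ and $\operatorname{tr}\mathbf W\le\sum_Ry_Rw(R)\le\beta\,\mathrm{SP}$.

We also have $\mathrm{MST}\le\mathrm{SP}$. To see this, let $k(t)$ be the number of components of the graph on $V$ whose edges are the pairs with $c(i,j)\le t$. Kruskal's algorithm shows that $\mathrm{MST}=\int_0^\infty(k(t)-1)\,\mathrm dt$. Each component without the depot is entered by routes of total weight at least $1$, along arcs longer than $t$. Arcs longer than $t$ thus carry weight at least $k(t)-1$, and integrating over $t$ gives the inequality.

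Let $\lambda=\ln(\alpha(2+\log n))=O(\log\log n)$. Select each route $R$ with probability $\min\{1,\lambda y_R\}$, independently of the other routes and of $\mathcal T$. Remove repeated customers from the selected routes, which increases neither $c$ nor $w$. The expected penalized cost of these routes is at most $\lambda(1+\beta)\,\mathrm{SP}$.

Let $U$ be the set of uncovered customers. Each customer, and hence each pair of customers, lies in $U$ with probability at most $e^{-\lambda}$. Since $\mathbf W$ is nonnegative,
$$\mathbb E\Big[\sum_Ry_R\,w(R\cap U)\Big]\le e^{-\lambda}\beta\,\mathrm{SP}.$$
The routes $R\cap U$ with weights $y_R$ form a fractional route set for $U$, and $c_{\mathcal T}(R\cap U)\le c_{\mathcal T}(R)$. We apply Propositions 2 and 3 to the customers in $U$ with $m=n$ and $\theta=1/\alpha$. This yields a route set for $U$ whose expected penalized cost is at most
$$O(\mathrm{MST})+2\,\mathrm{SP}+\alpha(2+\log n)e^{-\lambda}\beta\,\mathrm{SP}+\operatorname{tr}\mathbf W=O(\beta)\cdot\mathrm{SP}.$$
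For some outcome, the two families of routes together have penalized cost $O(\beta\log\log n)\cdot\mathrm{SP}$. Proposition 1(ii) turns them into a feasible route set at no more than five times this cost. □
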